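\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\title{On a criterion for the min-plus linearity of max-plus solution sets:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the max-plus algebra, the maximum of two numbers serves as their sum and
ordinary addition serves as their product. Ooga, Nishida and Watanabe showed that
the solution set of a max-plus system $A\otimes\bm{x}=B\otimes\bm{x}$ is also
min-plus linear whenever certain vectors, one for each equation and all computed
by the alternating method, pass a simple test. We give a short proof of their
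theorem. The test singles out a convex polyhedron defined by difference
constraints. The finite solutions form a nonempty, open and closed subset of this
polyhedron, and therefore fill it. The proof does not use local min-plus
convexity, dispenses with the original assumptions of boundedness and stability,
and provides explicit inequalities for the solution set.
\end{abstract}

\noindent{\it Keywords}: max-plus algebra, min-plus algebra, two-sided system,
alternating method, difference constraints

\noindent{\it 2020MSC}: 15A80, 15A06, 15A39

\section{Introduction}

The max-plus algebra is the set $\mathbb{R}\cup\{-\infty\}$ with the sum
$a\oplus b=\max(a,b)$ and the product $a\otimes b=a+b$. Many synchronization and
scheduling constraints become linear when they are written with these
operations~\cite{BCOQ,But}.

Among max-plus linear systems, the two-sided systems
$A\otimes\bm{x}=B\otimes\bm{x}$ have received particular attention. A single
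solution can be found by the alternating method of Cuninghame-Green and
Butkovi\v{c}~\cite{CB}. Cuninghame-Green and Zimmermann~\cite{CZ} studied such
iterations for general residuated maps, and showed that the solution produced is
maximal relative to the starting point.

The set of all solutions is harder to describe. It is a finitely generated
max-plus subspace~\cite{BH}. It is also a finite union of polyhedra defined by
difference constraints, that is, by inequalities $x_j-x_k\le d$~\cite{LP}; compare
the cell decomposition in~\cite{DS}. Max-plus subspaces that are closed under the
entrywise minimum as well appear in the literature as L-convex sets~\cite{Mur} and
as polytropes~\cite{JKu}. Johnson and Kambites~\cite{JKa} proved that a max-plus
polytope has this property exactly when it is convex in the ordinary sense.

Ooga, Nishida and Watanabe~\cite{ONW} connected this property with the alternating
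method. Given $m$ equations, they run the method from $m$ particular vectors. They
show that the outputs generate the min-plus linear closure of the solution set.
Their main theorem~\cite[Theorem~5.7]{ONW} states that the solution set is itself
min-plus linear if, for each $i$, the maxima in the $i$th equation are attained at
the $i$th output in one of a few prescribed patterns. Most of their proof is
devoted to two intermediate results. One is a local-to-global principle for
min-plus convexity~\cite[Proposition~5.2 and Lemma~5.3]{ONW}, obtained from two
nested extremal choices and a limit. The other is a case analysis of the points at
which a single equation is locally min-plus convex~\cite[Proposition~5.5]{ONW}. A
local-to-global principle for tropical convexity had also been proved by
Hampe~\cite[Theorem~1.2]{Ham}. Quoting it would move the first part of the work
elsewhere and leave the second in place.

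The aim of this note is to prove the theorem without either result. We read each
equation as two inequalities. Under the hypothesis, each inequality either can be
replaced by difference constraints or holds automatically near every solution.
The solution set is therefore open and closed in the polyhedron cut out by the
difference constraints, and so it equals that polyhedron. The only preparation is
Lemma~\ref{lem}, a comparison between an arbitrary solution and the outputs of the
method. This comparison comes from~\cite{ONW}, and we prove it again in a few
lines. The complete proof consists of Lemma~\ref{lem} and Theorem~\ref{main}, and
the only outside fact it uses is that convex sets are connected.

Section~2 fixes the notation. Section~3 recalls the alternating method and proves
the comparison lemma. Section~4 shows that the description of the min-plus linear
closure in~\cite{ONW} also follows at once from this lemma. Section~5 proves the
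main theorem, independently of Section~4, and ends with a necessary and sufficient
test obtained by combining Section~4 with an idea from~\cite{JKa}.

\section{Max-plus and min-plus algebra}

\subsection{Scalars}

Put $\varepsilon=-\infty$ and $\varepsilon'=+\infty$. We write
$\mathbb{R}_{\max}=\mathbb{R}\cup\{\varepsilon\}$, with operations $\oplus=\max$
and $\otimes=+$, and $\mathbb{R}_{\min}=\mathbb{R}\cup\{\varepsilon'\}$, with
operations $\oplus'=\min$ and $\otimes'=+$. As usual,
$\varepsilon\otimes\varepsilon'=\varepsilon$. We abbreviate $\{1,\dots,n\}$ to
$[n]$, and the symbol $\subset$ allows equality.

\subsection{Vectors and subspaces}

Inequalities, maxima, minima and limits of vectors are taken entrywise. A vector
or matrix is \emph{finite} if its entries are real. For $t\in\mathbb{R}$, the
scalar multiples $t\otimes\bm{x}$ and $t\otimes'\bm{x}$ both add $t$ to every
entry of $\bm{x}$, and we write $t+\bm{x}$ for either. A \emph{min-plus subspace}
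is a subset of $\mathbb{R}_{\min}^n$ closed under $\oplus'$ and under scalar
multiplication. Its zero vector is
$\bm{\varepsilon}'=(\varepsilon',\dots,\varepsilon')^T$. Max-plus subspaces and
their zero vector $\bm{\varepsilon}$ are defined dually.

Let $\bm{a}\in\mathbb{R}_{\max}^{1\times n}$ have at least one real entry. For
$\bm{x}$ in $\mathbb{R}_{\max}^n$ or $\mathbb{R}_{\min}^n$ we have
$\bm{a}\otimes\bm{x}=\max\{a_j+x_j\mid a_j\ne\varepsilon\}$. For finite $\bm{x}$,
the indices attaining this maximum form the nonempty set
\[
  K(\bm{a},\bm{x})=\{j\in[n]\mid a_j+x_j=\bm{a}\otimes\bm{x}\}.
\]
Since strict inequalities survive small perturbations,
\begin{equation}\label{near}
  K(\bm{a},\bm{y})\subset K(\bm{a},\bm{x})
  \quad\text{for all $\bm{y}\in\mathbb{R}^n$ sufficiently close to $\bm{x}$.}
\end{equation}

\section{Two-sided linear systems}

\subsection{The alternating method}

Let $A=(a_{ij})$ and $B=(b_{ij})$ be matrices in $\mathbb{R}_{\max}^{m\times n}$,
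each having a real entry in every row and every column. Denote their rows by $A_i$
and $B_i$, and put
\[
  S(A,B)=\{\bm{x}\in\mathbb{R}_{\max}^n\mid A\otimes\bm{x}=B\otimes\bm{x}\},
  \qquad F=S(A,B)\cap\mathbb{R}^n .
\]
The set $F$ of finite solutions is closed under $\oplus$ and under adding real
scalars. We call $S(A,B)$ \emph{min-plus linear} if $F\cup\{\bm{\varepsilon}'\}$
is a min-plus subspace or, equivalently, if $F$ is closed under $\oplus'$.
In~\cite{ONW} this definition is made when $S(A,B)$ is \emph{projectively
bounded}, meaning that $S(A,B)=F\cup\{\bm{\varepsilon}\}$. We do not need that
restriction. Min-plus linearity is trivial when $F$ is empty, so we assume
throughout that $F\ne\emptyset$.

Let $C_i=-(A_i\oplus B_i)$. Directly from this definition, for
$\bm{x}\in\mathbb{R}_{\min}^n$ and $t\in\mathbb{R}$,
\begin{equation}\label{res}
  \bm{x}\le t+C_i^T
  \quad\Longleftrightarrow\quad
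  A_i\otimes\bm{x}\le t\ \text{ and }\ B_i\otimes\bm{x}\le t .
\end{equation}
The alternating method~\cite{CB}, in the form used in~\cite[Section~3.1]{ONW},
iterates the order-preserving map
$\varphi_0\colon\mathbb{R}_{\min}^n\to\mathbb{R}_{\min}^n$ given by
\begin{equation}\label{step}
  \varphi_0(\bm{x})
  =\min_{k\in[m]}\Bigl(\min(A_k\otimes\bm{x},\,B_k\otimes\bm{x})+C_k^T\Bigr).
\end{equation}
We start it at $C_i^T$. Since $A_i\otimes C_i^T\le0$, the term $k=i$
in~\eqref{step} shows that $\varphi_0(C_i^T)\le C_i^T$. Hence the iterates are
non-increasing, and we may put
\[
  \bm{v}^i=\varphi(C_i^T)=\lim_{r\to\infty}\varphi_0^r(C_i^T)\le C_i^T .
\]
The method returns a vector when the iteration becomes stationary, so this limit
agrees with the output denoted by $\varphi(C_i^T)$ in~\cite{ONW}. We need no
result on termination.

\subsection{Comparison of a solution with the computed vectors}

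The observations in the next lemma appear in~\cite{ONW}, in Lemma~5.6 and within
the proofs of Proposition~4.4 and Theorem~5.7. The first is an instance of the
maximality property of the method~\cite{CZ}.

\begin{lemma}\label{lem}
Let $\bm{x}\in F$ and $i\in[m]$. Then $\bm{x}\le(A_i\otimes\bm{x})+\bm{v}^i$. If
$\bm{v}^i$ is finite, then also
\[
  K(A_i,\bm{x})\subset K(A_i,\bm{v}^i),\qquad
  K(B_i,\bm{x})\subset K(B_i,\bm{v}^i).
\]
\end{lemma}

\begin{proof}
After adding a scalar to $\bm{x}$, we may assume that
$A_i\otimes\bm{x}=B_i\otimes\bm{x}=0$. As $\bm{x}$ is a solution, \eqref{res}
gives $\bm{x}\le(A_k\otimes\bm{x})+C_k^T$ for every $k$. Taking $k=i$ yields
$\bm{x}\le C_i^T$, and taking the minimum over $k$ yields
$\bm{x}\le\varphi_0(\bm{x})$. Thus
$\bm{x}\le\varphi_0^r(\bm{x})\le\varphi_0^r(C_i^T)$ for all $r$, and so
$\bm{x}\le\bm{v}^i$. If $j\in K(A_i,\bm{x})$, then
\[
  0=a_{ij}+x_j\le a_{ij}+v^i_j\le A_i\otimes\bm{v}^i\le A_i\otimes C_i^T\le0 ,
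\]
whence $j\in K(A_i,\bm{v}^i)$. The same argument applies to $B_i$.
\end{proof}

\section{Min-plus generators of the solutions}

A solution $\bm{x}$ is \emph{stable} if $\varphi_0(\bm{x})=\bm{x}$. The following
result is Proposition~4.4 together with Corollary~4.5 of~\cite{ONW}.

\begin{proposition}\label{closure}
Suppose that every $\bm{x}\in F$ is stable. Then
\begin{equation}\label{rep}
  \bm{x}=\min_{i\in[m]}\bigl((A_i\otimes\bm{x})+\bm{v}^i\bigr)
  \qquad\text{for all }\bm{x}\in F .
\end{equation}
If $\bm{v}^1,\dots,\bm{v}^m$ are finite, then they belong to $F$ and generate the
smallest min-plus subspace containing $F$.
\end{proposition}

\begin{proof}
Equation~\eqref{rep} holds because, by Lemma~\ref{lem},
\[
  \bm{x}\le\min_i\bigl((A_i\otimes\bm{x})+\bm{v}^i\bigr)
  \le\min_i\bigl((A_i\otimes\bm{x})+C_i^T\bigr)=\varphi_0(\bm{x})=\bm{x}.
\]
If $\bm{v}^i$ is finite, then $\varphi_0(\bm{v}^i)=\bm{v}^i$ by continuity. By
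\eqref{step} and~\eqref{res}, the numbers $A_k\otimes\bm{v}^i$ and
$B_k\otimes\bm{v}^i$ are then both at most their minimum, so they are equal for
every $k$. Thus $\bm{v}^i\in F$, and the last assertion follows from~\eqref{rep}.
\end{proof}

Finiteness of the $\bm{v}^i$ is implicit in~\cite{ONW}, where they are taken to be
solutions. By Lemma~\ref{lem}, it is automatic when $A\oplus B$ is finite.

\section{Criteria for min-plus linearity}

\subsection{The theorem of Ooga, Nishida and Watanabe}

We state the hypothesis as two conditions, one for each of the two inequalities
that make up an equation.

\begin{definition}\label{defR}
Let $R(A_i,B_i)$ be the set of all $\bm{x}\in\mathbb{R}^n$ with
$A_i\otimes\bm{x}=B_i\otimes\bm{x}$ for which $P=K(A_i,\bm{x})$ and
$Q=K(B_i,\bm{x})$ satisfy
\begin{equation}\label{cond}
  \bigl(\,|Q|=1\ \text{ or }\ P\subset Q\,\bigr)
  \quad\text{and}\quad
  \bigl(\,|P|=1\ \text{ or }\ Q\subset P\,\bigr).
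\end{equation}
\end{definition}

Definition~5.4 of~\cite{ONW} lists three alternatives: (1) $P$ and $Q$ are
distinct singletons; (2) $Q$ is a singleton contained in $P$; (3) $P=Q$. Each of
them implies~\eqref{cond}. The only other case allowed by~\eqref{cond} is (2) with
$P$ and $Q$ exchanged, which is also used in~\cite[Example~5.8]{ONW}. The next
theorem therefore contains~\cite[Theorem~5.7]{ONW}. It assumes neither stability
nor projective boundedness.

\begin{theorem}\label{main}
Suppose that $\bm{v}^i=\varphi(C_i^T)$ lies in $R(A_i,B_i)$ for every $i\in[m]$.
Then $S(A,B)$ is min-plus linear. More precisely, put $P_i=K(A_i,\bm{v}^i)$ and
$Q_i=K(B_i,\bm{v}^i)$. Then $F$ equals the set $\Pi$ of all
$\bm{x}\in\mathbb{R}^n$ such that, for every $i\in[m]$,
\begin{equation}\label{poly}
\begin{aligned}
  A_i\otimes\bm{x}&\le b_{iq}+x_q &&\text{if } Q_i=\{q\},\\
  B_i\otimes\bm{x}&\le a_{ip}+x_p &&\text{if } P_i=\{p\}.
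\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
The conditions~\eqref{poly} amount to a list of inequalities of the form
$x_j\le d+x_k$ with $d\in\mathbb{R}$. Hence $\Pi$ is convex and closed under
$\oplus'$, and it suffices to prove that $F=\Pi$.

Let $\bm{x}\in F$. If $Q_i=\{q\}$, then $K(B_i,\bm{x})=\{q\}$ by Lemma~\ref{lem},
so $A_i\otimes\bm{x}=B_i\otimes\bm{x}=b_{iq}+x_q$. The second line of~\eqref{poly}
follows in the same way. Thus $F\subset\Pi$.

Next, let $\bm{y}\in\Pi$ be sufficiently close to $\bm{x}\in F$. By~\eqref{near}
and Lemma~\ref{lem}, we have $K(A_i,\bm{y})\subset P_i$ and
$K(B_i,\bm{y})\subset Q_i$ for every $i$. We claim that
$A_i\otimes\bm{y}\le B_i\otimes\bm{y}$. If $|Q_i|=1$, this follows
from~\eqref{poly}. Otherwise $P_i\subset Q_i$ by~\eqref{cond}, so any
$j\in K(A_i,\bm{y})$ lies in both $P_i$ and $Q_i$. The equality
$A_i\otimes\bm{v}^i=B_i\otimes\bm{v}^i$ then reads $a_{ij}+v^i_j=b_{ij}+v^i_j$,
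and therefore
\[
  A_i\otimes\bm{y}=a_{ij}+y_j=b_{ij}+y_j\le B_i\otimes\bm{y}.
\]
Exchanging $A$ and $B$ gives the opposite inequality, so $\bm{y}\in F$.

Thus $F$ is open in $\Pi$. It is also nonempty, and it is closed because both
sides of the system are continuous. Since the convex set $\Pi$ is connected,
$F=\Pi$.
\end{proof}

\begin{example}
We apply the theorem to the matrices of~\cite[Example~5.8]{ONW}:
\[
  A=\begin{pmatrix}0&1&-1\\0&-5&-5\\0&4&6\\0&3&-2\end{pmatrix},\qquad
  B=\begin{pmatrix}0&-1&-1\\0&-4&0\\-1&1&6\\-1&3&-3\end{pmatrix}.
\]
Iterating~\eqref{step} gives the following data.
\[
\begin{array}{c|c|c|c|l}
 i&(\bm{v}^i)^T&P_i&Q_i&\text{constraints \eqref{poly}}\\ \hline
 1&(0,-1,0)&\{1,2\}&\{1\}&x_2\le x_1-1,\quad x_3\le x_1+1\\
 2&(0,-1,0)&\{1\}&\{1,3\}&x_2\le x_1+4,\quad x_3\le x_1\\
 3&(-1,-4,-6)&\{2,3\}&\{3\}&x_1\le x_3+6,\quad x_2\le x_3+2\\
 4&(0,-3,0)&\{1,2\}&\{2\}&x_1\le x_2+3,\quad x_3\le x_2+5
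\end{array}
\]
Every row satisfies~\eqref{cond}. After redundant constraints are removed, we
obtain
\[
  F=\{\bm{x}\in\mathbb{R}^3\mid 1\le x_1-x_2\le3,\ \ x_2-2\le x_3\le x_1\}.
\]
\end{example}

\subsection{A necessary and sufficient condition}

As noted in~\cite{ONW}, the hypothesis of Theorem~\ref{main} is not necessary. In
the setting of that paper, however, the same $m$ vectors do decide min-plus
linearity. The vectors $\bm{w}^j$ below are the columns of the \emph{dominator}
matrix of Johnson and Kambites, and the proof follows their
argument~\cite[Lemma~2.4 and Proposition~2.5]{JKa}. We add only that these columns
can be read off from the $\bm{v}^i$.

\begin{proposition}\label{exact}
Suppose that every $\bm{x}\in F$ is stable and that $\bm{v}^1,\dots,\bm{v}^m$ are
finite. For $j\in[n]$, put $\bm{w}^j=\min_{i\in[m]}(-v^i_j+\bm{v}^i)$. Then
$S(A,B)$ is min-plus linear if and only if $\bm{w}^1,\dots,\bm{w}^n\in F$. Once
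the $\bm{v}^i$ are known, this can be tested in $O(mn^2)$ operations.
\end{proposition}

\begin{proof}
The condition is necessary because $\bm{v}^i\in F$ by Proposition~\ref{closure}.
Conversely, assume that it holds. For $\bm{x}\in F$, equation~\eqref{rep} gives
$A_i\otimes\bm{x}\ge x_j-v^i_j$ for all $i$ and $j$. Substituting this bound back
into~\eqref{rep} gives $\bm{x}\ge x_j+\bm{w}^j$. Now let
$\bm{z}=\bm{x}\oplus'\bm{y}$ with $\bm{x},\bm{y}\in F$. Then
$\bm{z}\ge z_j+\bm{w}^j$, with equality in the $j$th entry because $w^j_j=0$.
Hence $\bm{z}=\max_j(z_j+\bm{w}^j)\in F$. Finally, computing one vector $\bm{w}^j$
and substituting it into the system takes $O(mn)$ operations.
\end{proof}

\begin{example}
The finite solutions of the system
\[
  x_2\oplus x_3=x_1,\qquad x_1\oplus x_3=x_2,\qquad x_1\oplus x_2=x_3
\]
are the vectors $(t,t,t)^T$, and they are all stable. Here
$C_i^T=\bm{v}^i=\bm{w}^j=(0,0,0)^T$ for all $i$ and $j$. Since
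$P_i=[3]\setminus\{i\}$ and $Q_i=\{i\}$, condition~\eqref{cond} fails in every
row, while Proposition~\ref{exact} confirms min-plus linearity.
\end{example}

\end{document}
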